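# Soft Probabilistic Lipschitzness

Claude

*Autonomous unpublished manuscript*

## A threshold for learning deterministic labels from almost pure neighborhoods

### Abstract

Probabilistic Lipschitzness (PL) bounds the mass of points whose $\lambda$-neighborhood contains both labels. Urner and Ben-David asked whether its guarantees persist when neighborhoods are only required to have low noise. We formalize this by bounding the $\beta$-th moment of the minority fraction in a $\lambda$-ball by $\lambda^n$, so that $\beta=0$ is PL. For deterministic labels on $[0,1]^d$, with $d\ge2$, $n$ and $\beta$ fixed, we prove that the PL sample complexity bound $O(\epsilon^{-1-d/n})$ persists if and only if $\beta<1$. At $\beta=1$ the worst-case sample complexity is larger by a factor $2^{\Theta(\sqrt{\log(1/\epsilon)})}$, even if the marginal is known. For $\beta>1$ the exponent of $1/\epsilon$ grows. Our upper bounds hold for Nearest Neighbor, and we give a $d$-dimensional domain on which they are tight up to constants for every $\beta$. On the cube, a subpolynomial gap remains for $\beta\ge1$.

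## 1 Introduction

Assumptions on the data allow learning theory to go beyond worst-case bounds. An assumption is more convincing if its consequences do not depend on events of negligible probability. It is therefore useful to know how far an assumption can be relaxed before its guarantees fail.

We study this question for Probabilistic Lipschitzness (PL). Under PL with $\phi(\lambda)=\lambda^n$, Urner and Ben-David [2013] show that Nearest Neighbor learns deterministic labels on $[0,1]^d$ from $O(\epsilon^{-1-d/n})$ examples, and that every learner needs $\Omega(\epsilon^{-1-(d-1)/n})$. However, PL charges a neighborhood in full however little of the opposite label it contains. Their paper closes by proposing a weaker assumption: read the label mixture in a neighborhood as a new labeling function, and require this function to have low noise. They ask whether their results extend.

They give no formula for this assumption, so we consider a one-parameter family that starts at PL, and we find the exact point at which their sample complexity bound fails. This is the member that bounds the *Bayes error* of the new labeling function by $\lambda^n$. Under it, for $d\ge2$, every learner can be forced to use more examples than under PL, by a factor exceeding every power of $\log(1/\epsilon)$. The construction hides a light point behind a chain of heavier and heavier points, so that all neighborhoods look almost pure. Our upper bound shows that no distribution can hide label changes at a smaller scale than these chains do, up to a constant factor.

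PL is due to Urner et al. [2011] and is close to the geometric conditions of Steinwart and Scovel [2007]. Later work combines such margin conditions with regularity of the decision boundary (Blaschzyk and Steinwart [2018], García and Petersen [2025]). Those conditions also measure distance to the other class regardless of its mass. The closest use of ball averages is by Chaudhuri and Dasgupta [2014], who call a point easy if the averages agree with its own label at all small radii simultaneously. Our main condition looks at one radius at a time and ignores the label of the center. Separation after deleting a small mass, which is our intermediate step, is used for samples by Gottlieb et al. [2014] and Kontorovich et al. [2018]. We know of no earlier answer to the question above.

**Notation** The domain $\mathcal X$ is a compact subset of a finite-dimensional normed space, and $B(x,r)$ is a closed ball in $\mathcal X$. A task $P$ consists of a marginal $\mu$ and a Borel labeling function $l:\mathcal X\to\{0,1\}$. Thus labels are deterministic throughout. We write $\mu_b$ for the restriction of $\mu$ to $l^{-1}(b)$, and $\mathrm{Err}_P(h)=\mu\{h\ne l\}$. The *sample complexity* of a learner on a class of tasks is the least sample size that gives expected error at most $\epsilon$ on all of them. Nearest Neighbor (NN) may break ties arbitrarily.

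Logarithms are to base 2, and $L=\log(1/\epsilon)$, where $\epsilon\le1/2$. The positive constants $c,C$, and those in asymptotic notation, depend only on $\mathcal X$, $n$ and $\beta$. They may change from line to line.

## 2 Soft Probabilistic Lipschitzness

**Motivation** For $x$ in the support of $\mu$, define the smoothed labeling function and its noise level, or *heterogeneity*, by
$$l_\lambda(x)=\frac{\mu_1(B(x,\lambda))}{\mu(B(x,\lambda))},\qquad \mathrm{het}_\lambda(x)=\min\{l_\lambda(x),\,1-l_\lambda(x)\}.$$
PL bounds the mass of $\{\mathrm{het}_\lambda>0\}$. We want to charge a neighborhood less when its heterogeneity is small.

**Definition** A parameter $\beta$ sets the size of this discount.

**Definition 1** (Soft PL)**.** For $\beta>0$ let
$$H_\beta(\lambda)=\int \mathrm{het}_\lambda^{\beta}\,d\mu,$$
and let $H_0(\lambda)=\mu\{\mathrm{het}_\lambda>0\}$. A task satisfies *$\beta$-soft PL* with the function $\phi$ if $H_\beta(\lambda)\le\phi(\lambda)$ for all $\lambda>0$. We write $\mathcal Q_{n,\beta}(\mathcal X)$ for the tasks on $\mathcal X$ that satisfy it with $\phi(\lambda)=\lambda^n$, where $n>0$.

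For continuous $\phi$, the case $\beta=0$ is PL. The condition weakens as $\beta$ grows. The quantity $H_1(\lambda)$ is the Bayes error of the noisy task $(\mu,l_\lambda)$. Section 3 also treats two other ways of formalizing the proposal.

**Examples of soft Probabilistic Lipschitzness**

*Dust.* Spread mass $1/2$ uniformly over $[0,1]^d$ with label 0. Add a dense sequence of atoms $x_1,x_2,\dots$ with masses $2^{-i-1}$ and label 1. Then $H_0\equiv1$, so PL says nothing. Yet $H_\beta(\lambda)=O(\lambda^{d\beta})$ for $0<\beta<1$. Indeed, $\mathrm{het}_\lambda(x_i)\le C2^i\lambda^d$, so the atoms contribute $O(\lambda^{d\beta})$. The uniform part has mass $O(\lambda^d\log(1/\lambda))$ within distance $\lambda$ of the first $\lceil 2d\log(1/\lambda)\rceil$ atoms, and heterogeneity $O(\lambda^d)$ elsewhere.

*Sprinkled labels.* Give arbitrary labels to a fine grid of small total mass $\epsilon$, and interleave it with a heavy grid of label 0. One can keep $\mathrm{het}_\lambda=O(\epsilon)$ at all points and radii, however fine the grid is (Lemma 8 with $j=1$). Hence a condition that only restricts the mass on which $l_\lambda$ is near $1/2$, in the manner of Mammen and Tsybakov [1999], gives no sample complexity bound. Small heterogeneities must be charged too.

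*Masking.* Put a light atom of label 1 at the origin of a line. Put atoms of label 0 at $r,2r,4r,\dots$, with rapidly increasing masses. If a ball around one of these reaches the origin, it also reaches the next atom, which dilutes the label 1. This is the basis of our lower bound.

## 3 Learning under soft Probabilistic Lipschitzness

We call $\mathcal X$ *$d$-dimensional* if there is a $K\ge1$ such that, for all $0<r\le R$, each ball of radius $R$ is covered by at most $K(R/r)^d$ sets of diameter at most $r$. One example is the Euclidean cube $[0,1]^d$. Another is the cube with one extra point above each dyadic subcube,
$$\mathcal T^d=\big([0,1]^d\times\{0\}\big)\cup\big\{(\mathrm{center}(Q),\mathrm{side}(Q)):Q\subseteq[0,1]^d\text{ dyadic}\big\},$$
with the maximum norm of $\mathbb R^{d+1}$. Our bounds use $\bar\beta=\max\{1,\beta\}$ and
$$\Lambda_\beta(\epsilon)=\begin{cases}1&\text{if }\beta<1,\\ 2^{\sqrt{2L/n}}&\text{if }\beta=1,\\ L^{1/\log\beta}&\text{if }\beta>1,\end{cases}\qquad\qquad \lambda_\beta(\epsilon)=\frac{\epsilon^{\bar\beta/n}}{\Lambda_\beta(\epsilon)}.$$

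**Upper bound** Call $P$ *$(\epsilon,\lambda)$-separated* if there is a set $E$ with $\mu(E)\le\epsilon$ such that any two points outside $E$ at distance at most $\lambda$ have the same label. We first determine the scale at which soft PL forces separation.

**Theorem 2.** *Let $\mathcal X$ be $d$-dimensional, $n>0$ and $\beta\ge0$. There is a $c>0$ such that each of the following implies that $P$ is $(\epsilon,\lambda)$-separated.*

*(a) For some $A>0$, we have $H_\beta(\rho)\le A\rho^n$ for all $\rho\ge\lambda$, and $\lambda\le cA^{-1/n}\lambda_\beta(\epsilon)$.*

*(b) $H_\beta(6\lambda)\le c\,\epsilon^{1+\beta}$.*

**Theorem 3.** *If $\mathcal X$ is $d$-dimensional, the sample complexity of NN on $\mathcal Q_{n,\beta}(\mathcal X)$ is*
$$O\Big(\epsilon^{-1-d\bar\beta/n}\,\Lambda_\beta(\epsilon)^d\Big).$$
*Under $\beta$-soft PL with $\phi(\lambda)=\mathrm e^{-1/\lambda}$, it is $O(\epsilon^{-1}L^d)$ for every fixed $\beta\ge0$.*

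**Lower bound** A power of $\Lambda_\beta$ is unavoidable.

**Theorem 4.** *Let $d\ge2$, $n>0$ and $\beta\ge0$. Let $\kappa=d-1$ if $\mathcal X=[0,1]^d$, and $\kappa=d$ if $\mathcal X=\mathcal T^d$. For all sufficiently small $\epsilon$, every learner $\mathcal A$ and every*
$$m\le c\,\epsilon^{-1-d\bar\beta/n}\,\Lambda_\beta(\epsilon)^{\kappa},$$
*some $P\in\mathcal Q_{n,\beta}(\mathcal X)$ has $\mathbb E_{S\sim P^m}[\mathrm{Err}_P(\mathcal A(S))]>\epsilon$. This holds even if $\mathcal A$ is given the marginal. For $\beta\ge1$, the hard tasks also satisfy $\sup_{x,\lambda}\mathrm{het}_\lambda(x)\to0$ as $\epsilon\to0$.*

By the last sentence, the lower bound for $\beta\ge1$ survives if we additionally impose any fixed positive bound on the noise of $l_\lambda$ at all points and radii.

**The price of a softer assumption** The resulting optimal sample complexities for $d\ge2$, up to constant factors, are as follows.

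| $\phi(\lambda)=\lambda^n$ | Lower bound on $[0,1]^d$ | Upper bound on $[0,1]^d$, exact order on $\mathcal T^d$ |
|---|---|---|
| $\beta<1$ | $\epsilon^{-1-d/n}$ | $\epsilon^{-1-d/n}$ |
| $\beta=1$ | $\epsilon^{-1-d/n}\,2^{(d-1)\sqrt{2L/n}}$ | $\epsilon^{-1-d/n}\,2^{d\sqrt{2L/n}}$ |
| $\beta>1$ | $\epsilon^{-1-d\beta/n}\,L^{(d-1)/\log\beta}$ | $\epsilon^{-1-d\beta/n}\,L^{d/\log\beta}$ |

So for polynomial $\phi$, the PL bound extends exactly to $\beta<1$. For $\phi(\lambda)=\mathrm e^{-1/\lambda}$, Theorem 3 shows that it extends to all $\beta$.

**Two variants** The threshold does not move if the condition is stated as a tail bound, as noise conditions often are.

**Corollary 5.** *Replace the condition defining $\mathcal Q_{n,\beta}(\mathcal X)$ by $\mu\{\mathrm{het}_\lambda>t\}\le\lambda^nt^{-\beta}$ for all $\lambda,t>0$. Then Theorem 4 still holds. The first bound of Theorem 3 holds unchanged for $\beta<1$, and with an extra factor $L^{d/n}$ for $\beta\ge1$.*

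One can also compare a neighborhood with the label of its center. This detects masking, and a single noise threshold then suffices.

**Theorem 6.** *Let $\mathcal X$ be $d$-dimensional and fix $\tau\in(0,1/2)$. On the tasks that satisfy $\mu\{|l_\lambda-l|>\tau\}\le\lambda^n$ for all $\lambda>0$, the sample complexity of NN is $O(\epsilon^{-1-d/n})$, with a constant that also depends on $\tau$.*

**Learning with unlabeled data** Theorem 4 covers semi-supervised learners, since the marginal is known. An active learner draws unlabeled points and chooses which labels to query. This saves a factor $1/\epsilon$ in both bounds and leaves the threshold in place.

**Theorem 7.** *If $\mathcal X$ is $d$-dimensional, then $O(\epsilon^{-d\bar\beta/n}\Lambda_\beta(\epsilon)^d)$ label queries suffice for expected error $\epsilon$ on $\mathcal Q_{n,\beta}(\mathcal X)$. In the setting of Theorem 4, $\Omega(\epsilon^{-d\bar\beta/n}\Lambda_\beta(\epsilon)^\kappa)$ queries are necessary.*

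## 4 Discussion

Almost pure neighborhoods can conceal label changes because a heavy point dilutes every ball that contains it. The heavy point must then be diluted in turn, so the mass has to grow each time the radius doubles. For $\beta<1$ this growth cannot stop once it starts, and masking gains only a constant factor. For $\beta=1$, the $i$-th doubling below the scale $\epsilon^{1/n}$ costs a factor $2^{ni}$ in mass. The available factor $1/\epsilon$ pays for about $\sqrt{2L/n}$ doublings.

For $\beta\ge1$, the separation scale $\lambda_\beta$ is optimal already on the cube, but we have not determined the power of $\Lambda_\beta$ in the sample complexity there. It lies between $d-1$ and $d$. Our construction puts the masked points on hyperplanes, and a fractal arrangement might hold more of them. We have also not addressed the dependence of the constants on $d$, or the results of Urner and Ben-David [2013] on learning relative to a hypothesis class.

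## A Proofs

Multiplying $\epsilon$ by a constant changes $\Lambda_\beta$ and $\lambda_\beta$ by at most a constant factor. We use this without further comment.

We first check that $\mathcal T^d$ is $d$-dimensional. In a ball of radius $R\ge r$, the points of height at most $r$ are covered by $(3R/r)^d$ sets of diameter at most $r$. Each dyadic height $t\in(r,R]$ contributes at most $(3R/t)^d$ points, and these numbers sum to at most $2(3R/r)^d$. The ball meets at most two dyadic heights above $R$, each in at most $3^d$ points. Thus $K=5\cdot3^d$ works.

The lower bound needs two lemmas. The first places the atoms, and the second chooses their masses.

**Lemma 8.** *Let $\mathcal X$ and $\kappa$ be as in Theorem 4. Let $j\ge1$, let $R\le1/2$ be a power of two, and put $r=2^{-j}R$. Let $0<W_0\le\dots\le W_j$ sum to 1, and put $W_{j+1}=W_j$. There is a finitely supported marginal on $\mathcal X$ whose atoms form levels $0,\dots,j$ of total masses $W_0,\dots,W_j$, with the following properties.*

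1. *Level 0 consists of $N\ge2^{j\kappa}R^{-d}/2$ atoms of equal mass, called free atoms.*
2. *Label the free atoms arbitrarily and all other points 0. Then each atom $y$ of level $k$ satisfies*
$$\mathrm{het}_\lambda(y)=0\ \text{ for }\lambda<2^{k-1}r,\qquad \mathrm{het}_\lambda(y)\le6^d\,W_0/W_{k+1}\ \text{ for all }\lambda.$$

*Proof.* Put $t_0=0$ and $t_k=2^{k-1}r$ for $1\le k\le j$. We spread each $W_k$ uniformly over its level. In both constructions, distinct atoms are at distance at least $r$, and level $k$ is at distance at least $t_k$ from level 0. So $\mathrm{het}_\lambda(y)=0$ for $\lambda<\max\{t_k,r\}$. It remains to bound $l_\lambda(y)$ for $\lambda\ge\max\{t_k,r\}$.

*The cube.* The free atoms are the points $(z,v)$ with
$$z\in r\mathbb Z^{d-1}\cap[0,1]^{d-1},\qquad v\in\{R,3R,\dots,1-R\}.$$
There are at least $r^{-(d-1)}/(2R)$ of them, which gives property 1. The *column* of $(z,v)$ consists of this atom and, for $1\le i\le j$, the two level-$i$ atoms $(z,v\pm t_i)$. Note that $t_j=R/2$.

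Let $y$ be a level-$k$ atom in the column of $(z,v)$. To each free atom $x=(z',v')$ in $B(y,\lambda)$ we assign an atom in the same ball.

- If $v'\ne v$ or $k=j$, take the level-$j$ atom in the column of $x$ on the side facing $y$. Its height lies between those of $x$ and $y$, so it is in the ball.
- If $v'=v$ and $1\le k<j$, take the level-$(k+1)$ atom in the column of $x$ on the side of $y$. Since $t_{k+1}=2t_k$, it is exactly as far from $y$ as $x$ is.
- If $v'=v$ and $k=0$, move $z'$ one grid step toward $z$ in a coordinate where they differ, and take the level-1 atom above the resulting point. The squared horizontal distance drops by at least $r^2$ and the vertical distance is $r$, so this atom is in the ball. If $z'=z$, take $(z,v+r)$.

Every assigned atom has mass at least $W_{k+1}/(2N)$ and is used at most $2d$ times. Each free atom has mass $W_0/N$. Hence $l_\lambda(y)\le4dW_0/W_{k+1}\le6^dW_0/W_{k+1}$.

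*The domain $\mathcal T^d$.* The free atoms are the points $(\mathrm{center}(Q),0)$ for dyadic $Q$ of side $r$, so $N=r^{-d}$. For $k\ge1$, level $k$ consists of all points of height $t_k$.

Let $k'=\min\{k+1,j\}$ and $u=\min\{\lambda,1\}$. Since $\lambda\ge r$, the ball contains at most a fraction $(3u)^d$ of level 0. It reaches height $t_{k'}$, and $t_{k'}\le2\lambda$. In each horizontal coordinate it therefore covers at least $\max\{1,\lfloor u/t_{k'}\rfloor\}\ge u/(2t_{k'})$ of the $1/t_{k'}$ positions of level $k'$. So it contains at least a fraction $(u/2)^d$ of that level, and $l_\lambda(y)\le6^dW_0/W_{k+1}$. □

**Lemma 9.** *In the setting of Theorem 4, for all sufficiently small $\epsilon$ there is a marginal with*
$$N\ge c\,\epsilon^{-d\bar\beta/n}\Lambda_\beta(\epsilon)^\kappa$$
*free atoms of mass $\epsilon/N$ each, such that every labeling of them, with label 0 elsewhere, gives a task in $\mathcal Q_{n,\beta}(\mathcal X)$. For $\beta\ge1$, the heterogeneity tends to 0 with $\epsilon$, uniformly over points, radii and these labelings.*

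*Proof.* For $\beta<1$ we use the construction of Urner and Ben-David [2013] with a full-dimensional grid. Spread mass $\epsilon$ over a grid of spacing $\epsilon^{1/n}$ in $[3/4,1]^d$, at height 0 in the case of $\mathcal T^d$. Put the remaining mass on one point at distance at least 1 from the grid: the origin of the cube, or the point of height 1 in $\mathcal T^d$. Then $H_0(\lambda)=0$ for $\lambda<\epsilon^{1/n}$, and $H_0(\lambda)\le\epsilon$ for $\lambda<1$. Hence $H_\beta(\lambda)\le H_0(\lambda)\le\lambda^n$ for all $\lambda$.

Now let $\beta\ge1$. Define
$$g_0=1-\log(1-2^{-n}),\qquad g_i=\beta g_{i-1}+ni,$$
and let $j$ be the largest index with $g_j\le L$. If $\beta=1$, then $g_i=g_0+ni(i+1)/2$. If $\beta>1$, then $g_i\le C\beta^i$. In both cases $g_{j+1}>L$ yields
$$2^j\ge c\,\Lambda_\beta(\epsilon),\tag{1}$$
and in particular $j\to\infty$ as $\epsilon\to0$.

Set $W_0=\epsilon$ and $W_k=2^{-g_{j-k}}$ for $0<k<j$, and let $W_j$ be the remaining mass. Since $W_0\le2^{-g_j}$ and $g_i\ge g_0+ni$, we have $\sum_{k<j}W_k\le1/2$. Thus $W_j\ge1/2\ge2^{-g_0}$, and the masses increase. The recursion gives $W_k/W_{k+1}^\beta\le2^{-n(j-k)}$ for $k<j$. Also $W_j/W_{j+1}^\beta\le2^\beta$.

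Apply Lemma 8. As $2^{-(j-k)}=2^kr/R$, every labeling of the free atoms satisfies
$$H_\beta(\lambda)\le\sum_{\substack{0\le k\le j\\2^kr\le2\lambda}}W_k\Big(\frac{6^d\epsilon}{W_{k+1}}\Big)^\beta\le(2\cdot6^d\epsilon)^\beta\sum_{2^kr\le2\lambda}\Big(\frac{2^kr}{R}\Big)^n\le\frac{C_0\,\epsilon^\beta}{R^n}\,\lambda^n,$$
where $C_0=(2\cdot6^d)^\beta2^n/(1-2^{-n})$. Choose $R$ to be the smallest power of two with $R^n\ge C_0\epsilon^\beta$. For small $\epsilon$ it is at most $1/2$. Then $H_\beta(\lambda)\le\lambda^n$ and $R\le C\epsilon^{\beta/n}$, so (1) gives the bound on $N$. Finally, every heterogeneity is at most $6^dW_0/W_1\le6^d2^{-nj}$. □

For $\beta\ge1$, this also shows that the scale in Theorem 2(a) is optimal on the cube. Label all free atoms 1. To separate the labels at scale $r\le C\lambda_\beta(\epsilon)$, one must delete from each column its free atom or both of its level-1 atoms. This costs total mass at least $\epsilon$.

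*Proof of Theorem 4.* Apply Lemma 9 with $8\epsilon$ in place of $\epsilon$, and label the free atoms by independent fair coins. The marginal does not depend on the coins. Given what the learner has seen, each unobserved label is still a fair coin. Hence, if the expected number of observed free atoms is at most $N/2$, the expected error is at least
$$\frac12\cdot\frac N2\cdot\frac{8\epsilon}{N}=2\epsilon.$$
Some fixed labeling then has expected error at least $2\epsilon$. A sample of size $m$ contains at most $8\epsilon m$ free atoms in expectation, so this applies whenever $m\le N/(16\epsilon)$. □

For the upper bounds we use a standard covering estimate for averaging operators (compare Aldaz [2019]). From here on, $\mathcal X$ is any $d$-dimensional domain.

**Lemma 10.** *For finite Borel measures $\alpha,\nu$ on $\mathcal X$ and $0<r\le R$,*
$$\int\frac{\alpha(B(x,R))}{\nu(B(x,r))}\,d\nu(x)\le K(R/r)^d\,\alpha(\mathcal X).$$

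*Proof.* By Fubini's theorem, the left side equals $\int\int_{B(y,R)}\nu(B(x,r))^{-1}\,d\nu(x)\,d\alpha(y)$. Cover $B(y,R)$ by at most $K(R/r)^d$ closed sets of diameter at most $r$. Each such set lies in $B(x,r)$ for all of its points $x$, so it contributes at most 1 to the inner integral. □

The next lemma is the converse of the masking construction: where separation fails and heterogeneity is low, the mass must grow when the radius doubles. We write $(t)_+=\max\{t,0\}$.

**Lemma 11.** *Suppose $P$ is not $(\epsilon,\lambda)$-separated. There is a function $a:(0,\infty)\to[0,L+\log K]$ such that, whenever $2\lambda\le s\le\rho$, we have $H_\beta(\rho+2s)>0$ and*
$$\beta\,a(2\rho+2s)\ \ge\ a(\rho)+\log\frac{\epsilon}{H_\beta(\rho+2s)}-d(\beta-1)_+\log\frac\rho s-C.\tag{2}$$

*Proof. Step 1: a measure near both labels.* Let
$$E=\big\{x:\ \mu_{1-l(x)}(B(x,2\lambda))\ge\mu_{l(x)}(B(x,\lambda))\big\}.$$
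Suppose $x,x'$ have opposite labels and distance at most $\lambda$. By symmetry assume $\mu_{l(x)}(B(x,\lambda))\le\mu_{l(x')}(B(x',\lambda))$. Since $B(x',\lambda)\subseteq B(x,2\lambda)$, we get $x\in E$. So deleting $E$ separates the labels, and therefore $\mu(E)>\epsilon$.

Fix a label $b$ and a ball $B(y,R)$. The points of $E\cap B(y,R)$ with label $b$ have mass at most $\mu_b(B(y,R))$. Those with label $1-b$ have mass at most
$$\int_{B(y,R)}\frac{\mu_b(B(x,2\lambda))}{\mu_{1-b}(B(x,\lambda))}\,d\mu_{1-b}(x)\le2^dK\,\mu_b(B(y,R+2\lambda)),$$
by Lemma 10 with $\alpha$ the restriction of $\mu_b$ to $B(y,R+2\lambda)$.

Let $\nu$ be the restriction of $\mu$ to $E$, scaled down to total mass $\epsilon$. With $K_1=1+2^dK$, we have $\nu\le\mu$ and
$$\nu(B(y,R))\le K_1\min_b\mu_b(B(y,R+2\lambda))\quad\text{for all }y,R.\tag{3}$$

*Step 2: the function $a$.* Write $F_\rho(x)=\mu(B(x,\rho))$ and $G_\rho(x)=\nu(B(x,\rho))$. Let $\mathbb E$ denote expectation over $x\sim\nu/\epsilon$, and define
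$$a(\rho)=\mathbb E\log(F_\rho/G_\rho).$$
This is nonnegative because $\nu\le\mu$. Jensen's inequality and Lemma 10 give
$$a(\rho)\le\log(K/\epsilon),\qquad 0\le\mathbb E\log(G_R/G_r)\le\log K+d\log(R/r)\quad\text{for }r\le R.\tag{4}$$

*Step 3: growth.* Put $R=\rho+s$ and $\rho'=2\rho+2s\le4\rho$. Since $R+2\lambda\le\rho+2s$, inequality (3) gives
$$\mathrm{het}_{\rho+2s}(y)\ge\frac{G_R(y)}{K_1F_{\rho+2s}(y)}.$$
Let $Y=\{y:G_R(y)>0\}$. Writing one factor $G_R(y)$ as an integral against $\nu$ and exchanging the integrals,
$$K_1^\beta H_\beta(\rho+2s)\ge\int_Y\frac{G_R(y)^\beta}{F_{\rho+2s}(y)^\beta}\,d\mu(y)=\int\!\!\int_{Y\cap B(x,R)}\frac{G_R(y)^{\beta-1}}{F_{\rho+2s}(y)^\beta}\,d\mu(y)\,d\nu(x).$$
For $x$ in the support of $\nu$ and $y\in B(x,\rho)$, we have
$$B(x,s)\subseteq B(y,R)\subseteq B(y,\rho+2s)\subseteq B(x,\rho'),$$
and in particular $y\in Y$. Let $\sigma=\rho'$ if $\beta\le1$, and $\sigma=s$ if $\beta>1$. The inner integral is then at least the value at $x$ of
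$$F_\rho\,F_{\rho'}^{-\beta}\,G_\sigma^{\beta-1}=\frac{F_\rho}{G_\rho}\cdot\Big(\frac{F_{\rho'}}{G_{\rho'}}\Big)^{-\beta}\cdot\frac{G_\rho}{G_{\rho'}}\cdot\Big(\frac{G_\sigma}{G_{\rho'}}\Big)^{\beta-1}.$$
This is positive, so $H_\beta(\rho+2s)>0$. Divide by $\epsilon$, take logarithms, and use Jensen's inequality and (4):
$$\log\frac{K_1^\beta H_\beta(\rho+2s)}{\epsilon}\ge a(\rho)-\beta a(\rho')-\log(4^dK)-(\beta-1)_+\log\big(K(4\rho/s)^d\big).$$
Rearranging gives (2). □

*Proof of Theorem 2.* Suppose $P$ is not $(\epsilon,\lambda)$-separated, and take $a$ from Lemma 11. With $\rho=s=2\lambda$, inequality (2) gives
$$\beta(L+\log K)\ge\log\big(\epsilon/H_\beta(6\lambda)\big)-C.$$
Thus $H_\beta(6\lambda)\ge\epsilon^{1+\beta}/C$, which proves (b).

For (a), assume the bound on $H_\beta$. It suffices to show that
$$\lambda\ge A^{-1/n}\lambda_\beta(\epsilon)/C.\tag{5}$$
We iterate (2) along $\rho_0=2\lambda$ and $\rho_{i+1}=2\rho_i+2s_i$, and write $a_i=a(\rho_i)$.

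For $\beta\le1$, take $s_i=2\lambda$. Then $\rho_i+2s_i=6\cdot2^i\lambda$, and (2) implies
$$\beta a_{i+1}\ge a_i+T-ni,\qquad\text{where }T=\log\frac{\epsilon}{A\lambda^n}-C.\tag{6}$$

*Case $\beta<1$.* Multiply (6) by $\beta^i$ and sum over $i\ge0$. For $\beta=0$, use only $i=0$. The $a_i$ are bounded, so the sum telescopes to
$$0\ge a_0+\frac{T}{1-\beta}-\frac{n\beta}{(1-\beta)^2}.$$
As $a_0\ge0$, we get $T\le n\beta/(1-\beta)$, which gives (5).

*Case $\beta=1$.* If $T\le0$, then (5) holds. Otherwise, sum (6) over the integers $0\le i<T/n$:
$$L+\log K\ge\sum_{i\ge0}(T-ni)_+\ge\int_0^\infty(T-nt)_+\,dt=\frac{T^2}{2n}.$$
Hence $T\le\sqrt{2nL}+C$, which gives (5).

*Case $\beta>1$.* Define the real number $J$ by $A(2^J\lambda)^n=\epsilon^\beta$. Then (5) says that $2^J\le CL^{1/\log\beta}$, and we may assume $J\ge0$. Put $\gamma=n/(2d(\beta-1))$ and
$$s_i=\rho_0\max\{1,\ 2^{i-\gamma(J-i)}\}\qquad(0\le i\le J).$$
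We have $\rho_{i+1}/2^{i+1}=\rho_i/2^i+s_i/2^i$ and $s_i/2^i\le\rho_0(2^{-i}+2^{-\gamma(J-i)})$. Summing these geometric series shows that
$$2\lambda\le s_i\le2^i\rho_0\le\rho_i\le C2^i\rho_0.$$
Consequently,
$$\log\frac{\rho_i}{s_i}\le\gamma(J-i)+C,\qquad \log\frac{\epsilon}{H_\beta(\rho_i+2s_i)}\ge(\beta-1)L+n(J-i)-C.$$
In terms of $D_i=L+\log K-a_i\ge0$, inequality (2) now gives, for a constant $C_1>0$,
$$\beta D_{i+1}\le D_i-\tfrac n2(J-i)+C_1\qquad(0\le i\le J).$$
Let $I=\lfloor J-2(C_1+1)/n\rfloor$. If $I<0$, then $J$ is bounded and we are done. Otherwise $\beta D_{i+1}\le D_i-1$ for $0\le i\le I$. Since $D_{I+1}\ge0$, it follows that
$$1\le D_I\le\beta^{-I}D_0\le\beta^{-I}(L+\log K).$$
Thus $2^J\le C2^I\le CL^{1/\log\beta}$. □

The step from separation to learning uses standard tools, namely counting empty cells and the cone argument of Stone [1977].

**Lemma 12.** *If $P$ is $(\epsilon,\lambda)$-separated and $\lambda\le1$, then NN with $m$ examples has expected error at most $C(\epsilon+\lambda^{-d}/m)$. An active learner that knows $\epsilon$ and $\lambda$ achieves expected error at most $3\epsilon$ with $C\lambda^{-d}$ queries.*

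*Proof.* Let $E$ witness the separation. Partition $\mathcal X$ into $M\le C\lambda^{-d}$ Borel cells of diameter at most $\lambda$. Since $p(1-p)^m\le1/m$, the cells missed by $m$ random points have expected mass at most $M/m$.

Cover the unit sphere of the ambient space by a constant number $\Gamma$ of sets of diameter less than 1, and consider the cones they generate. If $u,v$ lie in one cone and $0<\|u\|\le\|v\|$, then
$$\|u-v\|\le\|u\|\,\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|+\|v\|-\|u\|<\|v\|.$$
Let $X_0$ be the test point and $X_1,\dots,X_m$ the sample. Write $k\to i$ if $X_i\ne X_k$ and $X_i$ is a nearest neighbor of $X_k$ among the other $m$ points. By the displayed inequality, each cone with apex $X_i$ accounts for at most one index $k$ with $k\to i$. So the expected number of indices pointing to a point of $E$ is at most $\Gamma(m+1)\epsilon$. By symmetry, the index 0 does so with probability at most $\Gamma\epsilon$.

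If NN errs, the neighbor it uses differs from $X_0$, because labels are deterministic. Moreover, either one of the two points lies in $E$, or the cell of $X_0$ contains no sample point. The expected error is therefore at most $(1+\Gamma)\epsilon+M/m$.

The active learner draws $\lceil M/\epsilon\rceil$ unlabeled points. It queries the first point in each occupied cell $Q$ and predicts that label throughout $Q$. Given that $Q$ is occupied, its expected contribution to the error is
$$\frac{2\mu_0(Q)\mu_1(Q)}{\mu(Q)}\le2\min_b\mu_b(Q)\le2\mu(E\cap Q).$$
Unoccupied cells add at most $\epsilon$. □

*Proof of Theorems 3 and 7.* Apply Theorem 2(a) with $A=1$ and $\lambda=c\lambda_\beta(\epsilon)$, then Lemma 12, and rescale $\epsilon$ by a constant. For $\phi(\lambda)=\mathrm e^{-1/\lambda}$, use Theorem 2(b) with $\lambda=c/L$. The lower bound of Theorem 7 follows from the proof of Theorem 4, since $N/2$ queries reveal at most $N/2$ free atoms. □

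*Proof of Corollary 5.* The moment bound implies the tail bound by Markov's inequality, so Theorem 4 carries over. Conversely, assume the tail bound.

If $\beta<1$, put $\beta'=(1+\beta)/2<1$. Integrating the tail gives $H_{\beta'}(\rho)\le\frac{\beta'}{\beta'-\beta}\rho^n$, and Theorem 2(a) applies with $\beta'$ and a constant $A$.

If $\beta\ge1$, then for all $\rho\ge\epsilon^{2\beta/n}$,
$$H_\beta(\rho)\le\int_0^1\min\{1,\rho^n/v\}\,dv\le(1+2\beta L)\rho^n.$$
Take $A=1+2\beta L$ and $\lambda=cA^{-1/n}\lambda_\beta(\epsilon)$. For small $\epsilon$ we have $\lambda\ge\epsilon^{2\beta/n}$, so Theorem 2(a) applies. In both cases Lemma 12 finishes the proof. □

*Proof of Theorem 6.* Let $\psi(\lambda)$ be the infimum of $\mu(E)$ over the sets $E$ whose deletion separates the labels at scale $\lambda$. Put $\theta=(1-\tau)/\tau>1$. Fix an odd $k\ge3$ so large that
$$\eta:=2Kk^d\theta^{2-k}\le\tfrac12(2k)^{-n}.$$
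Call a point of the support *good* if $|l_{i\lambda}-l|\le\tau$ there for $i=1,\dots,k$. The remaining points have mass at most $k^{n+1}\lambda^n$.

Suppose good points $x,x'$ have opposite labels and distance at most $\lambda$. Set $p_i=\mu_{l(x)}(B(x,i\lambda))$ and $p_i'=\mu_{l(x')}(B(x',i\lambda))$. For $1\le i<k$, goodness gives
$$p_{i+1}\ge\theta\,\mu_{l(x')}(B(x,(i+1)\lambda))\ge\theta p_i',$$
and likewise $p_{i+1}'\ge\theta p_i$. As $k$ is odd, both $p_k$ and $p_{k-1}'$ are at least $\theta^{k-2}p_1$. So each label has mass at least $\frac12\theta^{k-2}\mu(B(x,\lambda))$ in $B(x,k\lambda)$.

Let $E'$ be any set whose deletion separates the labels at scale $2k\lambda$. Then $B(x,k\lambda)\setminus E'$ carries only one label, so
$$\mu(E'\cap B(x,k\lambda))\ge\tfrac12\theta^{k-2}\mu(B(x,\lambda)).$$
By Lemma 10 and Markov's inequality, the points $x$ satisfying this inequality have mass at most $\eta\,\mu(E')$. Deleting them and all points that are not good separates the labels at scale $\lambda$. Hence
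$$\psi(\lambda)\le k^{n+1}\lambda^n+\eta\,\psi(2k\lambda).$$
Iterating, and using $\psi\le1$ and $\eta(2k)^n\le1/2$, gives $\psi(\lambda)\le2k^{n+1}\lambda^n$. Lemma 12 with $\lambda=(\epsilon/(3k^{n+1}))^{1/n}$ completes the proof. □
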